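# A square-root law for learning the discount correction from a realizable class

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy methods sample states without discounting, whereas the discounted policy gradient weights step $t$ by $\gamma^t$. Che, Vasan and Mahmood (2023) proposed replacing this weight by its average at each state, learned from data. We determine how many episodes a learned correction can save.

We consider finite episodic tasks with Markov termination and horizon $H=1/(1-\gamma)$. The one-step update terms have norm at most $1$, the gradient from every start state has norm at most $B\le1$, and the learner is given a finite class containing the true correction. Let $\Lambda\in[1,H]$ bound the expected sum of squared corrections in an episode. In the worst case, up to logarithmic factors, $(\Lambda+B\sqrt H)/\epsilon^2$ episodes are necessary and sufficient to estimate the gradient to small accuracy $\epsilon$.

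The weights $\gamma^t$ need $H/\epsilon^2$ episodes. Selecting a correction from the class without reading rewards and plugging it in needs $(\Lambda+B^2H)/\epsilon^2$. The optimal rate is attained by passing the learned correction through a trace.

## 1 Introduction

Most on-policy algorithms combine discounted values with undiscounted state frequencies. The resulting update is biased and can lead to poor policies (Thomas, 2014; Nota and Thomas, 2020). Restoring the factor $\gamma^t$ removes the bias, but it uses only about $H$ steps of each episode. The *averaging correction* of Che et al. (2023) weights a state by the mean of $\gamma^t$ over its visits, so that late visits also contribute. Their variance argument concerns the exact correction at one sampled state. In practice the correction is learned from the same episodes as the gradient, and it was not known whether the benefit survives.

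We answer this under the assumption most favorable to that proposal: the correction model can represent the true correction. We assume no model of the gradient as a function of the state, no mixing, and no bound on the number of states. In the setting of the abstract, the worst-case costs are as follows.

| Estimator | Episodes needed, times $\epsilon^2$ |
|---|---|
| Weights $\gamma^t$ | $H$ |
| Exact correction, given for free | $\Lambda$ |
| Correction selected without rewards and plugged in | $\Lambda+B^2H$ |
| **Learned correction with a trace (optimal among all estimators)** | $\Lambda+B\sqrt H$ |

The first two rows are variance calculations (Section 4). The last two are our main results. Their upper bounds (Section 5) and lower bounds (Section 6) match up to logarithms of the class size, the mean episode length and the sample size.

The quantity $\Lambda$ is small when episodes are long and late states resemble early ones. For $\Lambda=B=1$, the exact correction saves a factor $H$, and the plug-in estimator loses all of this saving. A one-line change to the weights recovers a factor $\sqrt H$. No estimator recovers more, even when the class has only two members.

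## 2 Background

### Markov Decision Process

Fix a policy $\pi_\theta$ in an episodic Markov decision process with a finite state space $\mathcal S$, all of whose states are reachable. An episode starts at $S_0\sim\rho$, visits $S_0,\dots,S_{T-1}$, and then enters a terminal state. Termination is part of the transition kernel, so it depends on the past only through the current state and action. We assume $\mathbb ET\le L$ for a known $L$. Sums over $t$ run over $0\le t<T$, and $|\cdot|$ is the Euclidean norm.

A buffer holds $n$ independent episodes. For a quantity $x_t$ attached to each step, write
$$\langle x\rangle=\frac1n\sum_{\text{episodes}}\ \sum_t x_t .$$
Inside the brackets, a function of the state is evaluated at $S_t$.

A continuing task fits this model if we stop it with probability $1-\lambda<1-\gamma$ after each step and use $\gamma/\lambda$ as the discount in the weights. This leaves the target below unchanged. A fixed time limit is covered only if the clock is part of the state.

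### Policy Gradient

Each step produces a vector $g_t\in\mathbb R^d$, and the law of $(g_t,S_{t+1})$ depends on the past only through $S_t$. The main example is the actor-critic term
$$g_t=\nabla_\theta\log\pi_\theta(A_t|S_t)\,\big(R_{t+1}+\gamma v(S_{t+1})-v(S_t)\big),$$
with a critic $v$ fixed before the buffer is collected. Define
$$V(s)=\mathbb E\Big[\sum_t\gamma^tg_t\,\Big|\,S_0=s\Big],\qquad G=\mathbb E\,V(S_0),$$
with $V=0$ at termination. The goal is to estimate $G$. If the critic is the true value function $v_\pi$, the policy gradient theorem (Sutton et al., 1999) gives $V(s)=\nabla_\theta v_\pi(s)$, and $G$ is the gradient of the expected discounted return.

The variable $D_t=g_t+\gamma V(S_{t+1})-V(S_t)$ has mean zero given the history up to $S_t$. We assume
$$|V(s)|\le B,\qquad |D_t|\le\sigma .$$
A task is *normalized* if $|g_t|\le1$ and $B\le1$, in which case we take $\sigma=3$. In this regime the gradient is no larger than the scale of a single update term, so sampling noise matters most. Theorem 5.1 does not need normalization.

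### Averaging Correction

The averaging correction is
$$c(s)=\frac{\mathbb E\sum_t\gamma^t\mathbf 1[S_t=s]}{\mathbb E\sum_t\mathbf 1[S_t=s]}\in[0,1].$$
It is proportional to the ratio $d_{\pi,\gamma}/d_\pi$ of the discounted and undiscounted state distributions. We let $\Lambda$ be any upper bound on
$$\mathbb E\sum_tc(S_t)^2=\frac{(\mathbb E\sum_t\gamma^t)^2}{\mathbb ET}\sum_s\frac{d_{\pi,\gamma}(s)^2}{d_\pi(s)} .$$
This quantity is at most $H$. It is $O(H^2/\mathbb ET)$ when the ratio of the two distributions is bounded.

The learner is given a finite class $\mathcal C$ of functions $\mathcal S\to[0,1]$. The class is *realizable* if $c\in\mathcal C$. A *plug-in estimator* has the form $\langle\hat c\,g\rangle$, where $\hat c\in\mathcal C$ is selected by any rule that does not read the rewards. Least-squares regression of $\gamma^t$ on $S_t$ over $\mathcal C$ is one such rule.

## 3 Related Works

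Zhang et al. (2022) observed that restoring $\gamma^t$ can hurt performance. Wang et al. (2025) proved tabular convergence of the uncorrected update and bounded its bias for general policies. Che et al. (2023) introduced the averaging correction. Che et al. (2025) extended it to off-policy data, proving unbiasedness of the tabular version and asymptotic convergence with linear features. These results do not give a finite-sample advantage over $\gamma^t$.

Minimax ratio estimators use a second function class that must capture the values (Liu et al., 2018; Uehara et al., 2020). Gradient critics and efficient gradient estimators also model a counterpart of $V$ (Tosatto et al., 2022; Kallus and Uehara, 2020). The closest work is that of van der Laan and Kallus (2026), who show that ratio realizability alone suffices for off-policy evaluation, using a contraction in Kullback–Leibler divergence. Our Lemma 4.3 is a related convexity argument, and it also resembles the positivity argument for TD($\lambda$) of Tsitsiklis and Van Roy (1997). Our question differs because on-policy episodes already supply an unbiased estimator, and the issue is how far it can be improved.

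Interpolating between path weights and learned state weights is an existing idea. Our trace has the form of the mixture trace of van Hasselt et al. (2021). It is also a geometric counterpart of SOPE (Yuan et al., 2021), whose intermediate members were found empirically to beat both endpoints. We prove that, for the discount correction, an intermediate member gains a power of the horizon and is optimal.

Our proofs also draw on forward and backward martingale decompositions (Lyons and Zheng, 1988), selection by pairwise tests (Devroye and Lugosi, 2001), and hiding information in random state labels (Robins and Ritov, 1997; Foster et al., 2022).

## 4 Error of a Corrected Gradient Estimator

Given weights $w_t$, define the *injected weight* by $b_0=w_0-1$ and $b_t=w_t-\gamma w_{t-1}$. It measures how far the weights depart from pure discounting.

**Lemma 4.1 (Error Decomposition).** *In every episode,*
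$$\sum_tw_tg_t=V(S_0)+\sum_tw_tD_t+\sum_tb_tV(S_t).\tag{1}$$

*Proof.* Substitute $g_t=D_t+V(S_t)-\gamma V(S_{t+1})$ and collect the coefficient of each $V(S_t)$. ∎

If $w_t$ depends only on the history up to $S_t$, the middle term is a martingale of variance at most $\sigma^2\,\mathbb E\sum_tw_t^2$. The difficulty is the last term, because $V$ is unknown.

### Two Existing Corrections

For $w_t=\gamma^t$ the last term vanishes, so the mean squared error is at most $(B^2+\sigma^2H)/n$. The order $H/n$ is attained even when $\Lambda=1$. Take one state, termination probability $H^{-2}$, and independent fair signs $g_t$. The variance per episode is then at least $H/3$.

For $w_t=c(S_t)$, Lemma 4.2(i) below with $\alpha=1$ bounds the last term. The estimator is unbiased, with mean squared error at most $(\sigma\sqrt\Lambda+2B)^2/n$.

### The Proposed Traced Correction

Fix $\alpha\in[1/H,1]$. For $f:\mathcal S\to[0,1]$, define within each episode
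$$\tilde w^f_0=1,\qquad w^f_t=(1-\alpha)\tilde w^f_t+\alpha f(S_t),\qquad \tilde w^f_{t+1}=\gamma w^f_t .\tag{2}$$
These weights lie in $[0,1]$, and their injected weight is $b^f_t=\alpha(f(S_t)-\tilde w^f_t)$. The choice $\alpha=1$ gives the plug-in weights, and $\alpha=0$ would give $\gamma^t$.

The injected weight of the true correction is nearly orthogonal to any fixed function. The reason is that it gives a martingale when the episode is read backwards. The proof is in Appendix A.

**Lemma 4.2.**

*(i) For every $F:\mathcal S\to\mathbb R^d$, the sum $\sum_tb^c_tF(S_t)$ has mean zero and second moment at most $\|F\|_\infty^2$.*

*(ii) Fix $k$ such functions, of any dimensions, and $0<\iota\le n$. With probability at least $1-(2k+2)e^{-\iota}$,*
$$|\langle b^cF\rangle|\le4\|F\|_\infty\sqrt{\iota/n}\ \text{ for each of them},\qquad\langle c^2\rangle\le2\Lambda+2H\iota/n .$$

### Relation between Two Candidates

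We cannot test a candidate against $V$. The next lemma shows that it is enough to test it against the other candidates. For $\eta>0$, let
$$\phi(x)=\operatorname{sign}(x)\log(1+|x|/\eta).$$

**Lemma 4.3.** *Let $f,f':\mathcal S\to[0,1]$ and $\Psi=\langle(b^f-b^{f'})\,\phi(f-f')\rangle$. On every buffer, $\Psi\ge0$ and*
$$\langle(w^f)^2\rangle\le1/\alpha+\langle f^2\rangle,\tag{3}$$
$$\langle|b^f-b^{f'}|\rangle\le2\alpha\langle|f-f'|\rangle,\tag{4}$$
$$\langle|b^f-b^{f'}|\rangle^2\le2\alpha\Psi\,\big(4H\Psi+3\eta\langle1\rangle\big).\tag{5}$$

The proof is in Appendix B. By (5), one known test function controls the error against all bounded functions, at the cost of a factor of order $\sqrt{\alpha H}$.

## 5 Proposed Algorithm

The algorithm takes a confidence level $\delta\in(0,1)$ and an approximation tolerance $\zeta\ge0$, which is zero for a realizable class. Set
$$\iota=\log\frac{20|\mathcal C|}\delta,\qquad\eta=\frac\delta{4nL},\qquad\ell=\log(1+1/\eta),\qquad r=4\sqrt{\iota/n}+2\alpha\zeta .$$

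**Algorithm 1: Gradient Estimation with a Traced Correction**

1. For each $f\in\mathcal C$, compute $w^f$ and $b^f$ on the buffer by (2).
2. Accept $f$ if $|\langle b^f\phi(f-f')\rangle|\le\ell r$ for all $f'\in\mathcal C$.
3. Let $\hat c$ minimize $\langle f^2\rangle$ over the accepted functions. If there are none, take any $\hat c\in\mathcal C$.
4. Return $\hat G=\langle w^{\hat c}g\rangle$.

The weights do not depend on $g$, and the buffer is not split.

**Theorem 5.1 (Upper Bound).** *In the setting of Section 2, let $\alpha\in[1/H,1]$ and $n\ge\alpha H\iota$. Suppose that a fixed $c^\circ\in\mathcal C$ satisfies $\langle|c^\circ-c|\rangle\le\zeta$ with probability at least $1-\delta/4$. Then, for an absolute constant $C$, with probability at least $1-\delta$,*
$$|\hat G-G|\le C\Big(\sigma\sqrt{\Lambda+\zeta+1/\alpha}+B\ell\sqrt{\alpha H}\Big)\sqrt{\frac\iota n}+CB\ell\,\alpha^{3/2}\sqrt H\,\zeta .$$

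The proof is in Appendix B. A long trace keeps large weights on the first $1/\alpha$ steps, which adds $\sigma^2/\alpha$ to the variance. A short trace relies more on the learned correction, which adds $B^2\alpha H$. Balancing the two gives the square root.

**Corollary 5.2.** *Let the task be normalized, $c\in\mathcal C$, $\Lambda\ge1$ and $0<\epsilon\le B$. For an absolute constant $C'$, Algorithm 1 with $\zeta=0$ has error at most $\epsilon$ with probability at least $1-\delta$ in each of these cases:*

*(a) $\alpha=\min\{1,1/(B\sqrt H)\}$ and $n\ge C'\ell^2\iota\,(\Lambda+B\sqrt H)/\epsilon^2$;*

*(b) $\alpha=1$, which gives a plug-in estimator, and $n\ge C'\ell^2\iota\,(\Lambda+B^2H)/\epsilon^2$.*

*Proof.* In case (a), $1/\alpha\le1+B\sqrt H$ and $B^2\alpha H\le B\sqrt H$. In both cases $n\ge\iota B^2\alpha H/\epsilon^2\ge\alpha H\iota$, so Theorem 5.1 applies and gives the claim. ∎

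## 6 Lower Bounds

Both parts of Corollary 5.2 are tight up to the logarithmic factors. In the next theorem, the estimator may know $\gamma$, $\Lambda$, $B$, the class, the policy and the exact critic.

**Theorem 6.1 (Lower Bounds).** *There is an absolute constant $C_0$ such that the following holds for $H\ge256$, $1\le\Lambda\le H$, $0<B\le1$ and $0<\epsilon\le B/C_0$.*

*(a) Suppose $n\le(\Lambda+B\sqrt H)/(C_0\epsilon^2)$. Then there are a finite state space and a class with $|\mathcal C|\le2$ such that every estimator has error greater than $\epsilon$ with probability at least $1/3$ on some task. That task is normalized, satisfies the bounds $\Lambda$ and $B$, and has $c\in\mathcal C$ and $\mathbb ET\le C_0H^2/\epsilon$.*

*(b) The same holds for every plug-in estimator if $n\le(\Lambda+B^2H)/(C_0\epsilon^2)$.*

### Counterexample

The proof, in Appendix C, uses a random walk on a cycle of $m$ sites that spends $K$ steps at each site, with $Km^2\le H$. The direction of the last move is hidden in the state label and slightly shifts the mean of $g_t$. The two candidate corrections are a constant and a small sine wave around the cycle.

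The corresponding tasks differ mainly in the direction assigned to the initial state. Every later direction can be read from consecutive sites, but the first cannot. A tilt of size $\Delta$ in this direction changes $G$ by order $B\Delta$.

An episode carries information of order $\Delta^2/m^2$ about the tilt through the sites, and $\Delta^2B^2/K$ through the first $K$ rewards. Balancing these gives $K\approx B\sqrt H$ and proves (a). A plug-in estimator puts almost no weight on the first rewards, so $K=1$ proves (b).

## 7 Conclusion

For normalized tasks with a finite realizable class, learning the averaging correction adds $B\sqrt H/\epsilon^2$ to the worst-case number of episodes, up to logarithms. A trace attains this cost, while plug-in estimators pay $B^2H/\epsilon^2$.

These are statistical results for a fixed policy and one-step update terms. Algorithm 1 compares all pairs of candidates, and we do not claim an efficient version for neural networks. The lower bounds use large state spaces and slow mixing, so further structure may allow faster rates.

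## Appendix A: Proof of Lemma 4.2

We use two standard inequalities. The first is the Bernstein form of Pinelis (1994, Theorem 3.4), applied to a martingale stopped before its conditional variance exceeds $v$.

**Theorem A.1.** *Let $X_j$ be martingale differences in a Euclidean space with $|X_j|\le a$. For $v,\iota>0$,*
$$\mathbb P\Big(\sup_k\Big|\sum_{j\le k}X_j\Big|>\sqrt{2v\iota}+a\iota,\ \ \sum_j\mathbb E_{j-1}|X_j|^2\le v\Big)\le2e^{-\iota}.$$

To apply it to $n$ independent episodes, we interleave their martingale differences in round-robin order.

**Lemma A.2.** *Let $a_j\ge0$ be adapted to $(\mathcal F_j)$, with $\mathbb E[\sum_{k\ge j}a_k\mid\mathcal F_j]\le R$ for all $j$. Put $Z=\sum_ja_j$. The sum of $n$ independent copies of $Z$ exceeds $2n\mathbb EZ+2R\iota$ with probability at most $e^{-\iota}$.*

*Proof.* We have $Z^p\le p!\sum_{j_1\le\dots\le j_p}a_{j_1}\cdots a_{j_p}$. Summing out the last index repeatedly gives $\mathbb EZ^p\le p!\,R^{p-1}\mathbb EZ$. Hence $\mathbb Ee^{Z/(2R)}\le1+\mathbb EZ/R$, and Markov's inequality applies. ∎

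*Proof of Lemma 4.2.* Put $\xi_0=1-c(S_0)$ and $\xi_t=\gamma c(S_{t-1})-c(S_t)$, so that $|\xi_t|\le1$. With $q=\gamma(1-\alpha)$, recursion (2) gives
$$\tilde w^c_t-c(S_t)=\sum_{k\le t}q^{t-k}\xi_k .$$
Therefore
$$\sum_tb^c_tF(S_t)=-\sum_k\xi_k\bar F_k,\qquad\bar F_k=\alpha\sum_{k\le t<T}q^{t-k}F(S_t).\tag{6}$$
Since $1-q\ge\alpha$, we have $|\bar F_k|\le\|F\|_\infty$.

*The backward martingale.* For $j\ge1$, let $\mathcal F_j$ be generated by the list of the last $\min(j,T)$ nonterminal states. It determines whether $T\ge j$, and $\mathcal F_{j+1}$ determines whether $T=j$.

By the Markov property, the probability that $T=t+j$ and the last $j$ states are $(s_1,\dots,s_j)$ equals $\mathbb P(S_t=s_1)$ times a factor that does not depend on $t$. Hence, on $\{T\ge j\}$,
$$\mathbb E[\gamma^{T-j}\mid\mathcal F_j]=c(S_{T-j}).\tag{7}$$
On the same event, $\mathbb E[\gamma^{T-j}\mid\mathcal F_{j+1}]$ equals $1$ if $T=j$ and $\gamma c(S_{T-j-1})$ otherwise. In both cases it equals $c(S_{T-j})+\xi_{T-j}$.

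It follows that $Y_j=\xi_{T-j}\mathbf 1[T\ge j]$ is $\mathcal F_{j+1}$-measurable and has mean zero given $\mathcal F_j$. Also, $\bar F_{T-j}\mathbf 1[T\ge j]$ is $\mathcal F_j$-measurable. Thus (6) is a sum of martingale differences bounded by $\|F\|_\infty$.

*Its variance.* Let $x_j=c(S_{T-j})$ if $T\ge j$, and $x_j=1$ otherwise. Then $0\le x_j+Y_j\le x_{j+1}\le1$, so
$$a_j:=\mathbb E[Y_j^2\mid\mathcal F_j]\le\mathbb E[x_{j+1}^2-x_j^2\mid\mathcal F_j].$$
Telescoping gives $\mathbb E[\sum_{k\ge j}a_k\mid\mathcal F_j]\le1$. This proves (i).

By Lemma A.2, outside an event of probability $e^{-\iota}$, the sum of the $a_j$ over the buffer is at most $2n+2\iota\le4n$. For each $F$, apply Theorem A.1 with $v=4n\|F\|_\infty^2$. The first bound in (ii) follows from $\sqrt{8n\iota}+\iota\le4\sqrt{n\iota}$.

Finally, (7) gives
$$c(S_{T-j})^2\mathbf 1[T\ge j]\le\mathbb E\big[\gamma^{T-j}\mathbf 1[T\ge j]\mid\mathcal F_j\big].$$
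So Lemma A.2 applies to the left side with $R=H$, which proves the second bound. ∎

## Appendix B: Proof of the Upper Bound

*Proof of Lemma 4.3.* By convexity, $(w^f_t)^2\le(1-\alpha)(\tilde w^f_t)^2+\alpha f(S_t)^2$. Also $\sum_t(\tilde w_t^f)^2\le1+\sum_t(w_t^f)^2$. Summing and rearranging gives (3).

Put $e_t=f(S_t)-f'(S_t)$ and $\tilde e_t=\tilde w^f_t-\tilde w^{f'}_t$. Then
$$b^f_t-b^{f'}_t=\alpha(e_t-\tilde e_t),\qquad\tilde e_0=0,\qquad\tilde e_{t+1}=\gamma(1-\alpha)\tilde e_t+\gamma\alpha e_t .$$
For any convex $\Phi\ge0$ with $\Phi(0)=0$, we get $\Phi(\tilde e_{t+1})\le\gamma(1-\alpha)\Phi(\tilde e_t)+\gamma\alpha\Phi(e_t)$. Summing gives
$$\langle\Phi(\tilde e)\rangle\le\frac{\gamma\alpha}{1-\gamma+\gamma\alpha}\langle\Phi(e)\rangle .\tag{8}$$
The choice $\Phi=|\cdot|$ gives $\langle|\tilde e|\rangle\le\langle|e|\rangle$, and hence (4).

Now take $\Phi(x)=\int_0^x\phi$, so that $\Phi''(x)=1/(\eta+|x|)$. Taylor's theorem at $e_t$ gives
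$$(e_t-\tilde e_t)\phi(e_t)\ge\Phi(e_t)-\Phi(\tilde e_t)+\frac{(e_t-\tilde e_t)^2}{2(\eta+|e_t|+|\tilde e_t|)} .$$
Multiply by $\alpha$ and sum. Using (8) and $1-\gamma+\gamma\alpha\le2\alpha$, we obtain
$$\Psi\ge\frac{\langle\Phi(e)\rangle}{2H}+\frac\alpha2\Big\langle\frac{(e-\tilde e)^2}{\eta+|e|+|\tilde e|}\Big\rangle\ge0 .\tag{9}$$

The function $|x|-\Phi(x)$ is largest where $|\phi(x)|=1$, and its value there is $(\exp(1)-2)\eta<\eta$. So (9) gives $\langle|e|\rangle\le2H\Psi+\eta\langle1\rangle$, and therefore
$$\langle\eta+|e|+|\tilde e|\rangle\le4H\Psi+3\eta\langle1\rangle .$$
By Cauchy–Schwarz and (9), $\langle|e-\tilde e|\rangle^2\le(2\Psi/\alpha)(4H\Psi+3\eta\langle1\rangle)$. Multiplying by $\alpha^2$ gives (5). ∎

*Proof of Theorem 5.1.* Note that $n\ge\iota$, $\ell\ge1$ and $\alpha H\ge1$.

*Step 1: $c^\circ$ is accepted.* Apply Lemma 4.2(ii) to $V$ and to the $|\mathcal C|$ functions $\phi(c^\circ-f')$, which are bounded by $\ell$. Assume also that $\langle|c^\circ-c|\rangle\le\zeta$ and $\eta\langle1\rangle\le1/n$. Each of these two conditions fails with probability at most $\delta/4$, the second by Markov's inequality.

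By (4), each of the functions $F$ just listed satisfies
$$|\langle b^{c^\circ}F\rangle|\le r\|F\|_\infty .\tag{10}$$
Hence $c^\circ$ is accepted, and so is $\hat c$.

*Step 2: the last term of (1).* Apply Lemma 4.3 to $\hat c$ and $c^\circ$. Since $\phi$ is odd and both functions are accepted,
$$\Psi=\langle b^{\hat c}\phi(\hat c-c^\circ)\rangle+\langle b^{c^\circ}\phi(c^\circ-\hat c)\rangle\le2\ell r .$$
Also $\eta\langle1\rangle\le1/n\le2H\ell r$. So (5) gives $\langle|b^{\hat c}-b^{c^\circ}|\rangle\le8\ell r\sqrt{\alpha H}$. Combining this with (10) for $F=V$,
$$|\langle b^{\hat c}V\rangle|\le9B\ell r\sqrt{\alpha H}.$$

*Step 3: the middle term of (1).* The choice of $\hat c$ gives $\langle\hat c^2\rangle\le\langle(c^\circ)^2\rangle\le\langle c^2\rangle+2\zeta$. By (3), Lemma 4.2(ii) and $H\iota/n\le1/\alpha$,
$$\langle(w^{\hat c})^2\rangle\le Q:=3/\alpha+2\Lambda+2\zeta .$$
For each fixed $f$, the terms $w^f_tD_t$ are forward martingale differences bounded by $\sigma$. Their total conditional variance is at most $n\sigma^2\langle(w^f)^2\rangle$. Apply Theorem A.1 with $v=n\sigma^2Q$ to every $f\in\mathcal C$. Outside a further event of probability $2|\mathcal C|e^{-\iota}$,
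$$|\langle w^{\hat c}D\rangle|\le\sigma\sqrt{2Q\iota/n}+\sigma\iota/n .$$

*Step 4: the first term of (1).* By Theorem A.1, the average of $V(S_0)$ is within $4B\sqrt{\iota/n}$ of $G$, except with probability $2e^{-\iota}$.

The total failure probability is at most $(4|\mathcal C|+6)e^{-\iota}+\delta/2\le\delta$. Adding the three bounds proves the theorem. ∎

## Appendix C: Proof of the Lower Bounds

All constants in $O(\cdot)$ are absolute. We use $\mathrm{KL}\le\chi^2$, and the bound $\sum_{t<k}\gamma^t\ge k/2$ for integers $1\le k\le H$. Two laws on $\{\pm1\}$ with means $x$ and $x'$ have $\chi^2$ divergence $(x-x')^2/(1-x'^2)$. It suffices to prove the bound for each summand in the theorem separately.

### C.1 Reduction to Testing

Every task below has actions $\pm1$, which do not affect transitions. The policy is $\pi_\theta(+1|s)=1/(1+e^{-\theta})$ at $\theta=0$. The reward is $2A_tZ_t$, where $Z_t$ is a fresh random sign whose mean depends only on $S_t$. Then $v_\pi\equiv0$ and $g_t=Z_t$, so $G$ is the true policy gradient.

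We construct two finite families of tasks, with $G=0$ on one and $G\ge3\epsilon$ on the other. Suppose the two laws of the data, averaged over the families, are within total variation $1/3$. Then the two error probabilities of any test sum to at least $2/3$. Thresholding an estimator at $3\epsilon/2$ shows that, on some task, its error is at least $3\epsilon/2$ with probability at least $1/3$.

### C.2 The Term $\Lambda$

Take a deterministic line of $k=\lfloor\Lambda\rfloor$ states. Its correction at the $t$-th state is $\gamma^t$, and we let $\mathcal C=\{c\}$. Give every sign mean $0$ in one task and mean $6\epsilon/k$ in the other.

The second task has $G\ge3\epsilon$ and $|V|\le6\epsilon\le B$. Both have $\sum_tc(S_t)^2\le\Lambda$. The divergence between the buffers is at most $36n\epsilon^2/k$, so Pinsker's inequality proves the bound for $\Lambda$.

Since $\Lambda\ge1$, we may assume from now on that $B\sqrt H\ge1$.

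### C.3 The Walk on the Cycle

Fix integers $K\ge1$ and $m\ge4$ with $Km^2\le H$. Put $\bar\gamma=\gamma^K$, so that
$$K/(2H)\le1-\bar\gamma\le1/m^2 .$$
Let $\Delta\in\{0,30\epsilon/B\}$ index the two hypotheses. Let $\kappa=\kappa_0\epsilon/H$, where $\kappa_0$ is a small absolute constant. We take $C_0$ large enough that $\Delta\le1/10$.

For $y\in\mathbb Z_m$ and $u=\pm1$, define
$$\vartheta_y=\frac{2\pi y}m,\qquad\psi(y)=\frac{\sin\vartheta_y}{\sin(2\pi/m)},\qquad f_\Delta(y)=\kappa\big(1+\Delta(1-\bar\gamma)\psi(y)\big),$$
$$a_\Delta(y,u)=\frac{f_\Delta(y+u)-\bar\gamma f_\Delta(y)}{1-\bar\gamma f_\Delta(y)} .$$
Since $|\psi|\le m/4$, we have $|f_\Delta-\kappa|\le\kappa\Delta$. The function $a_0=\kappa(1-\bar\gamma)/(1-\bar\gamma\kappa)$ is constant and at most $1/m^2$.

The addition formula for the sine gives
$$h(y,u):=\psi(y+u)-\bar\gamma\psi(y)=u\cos\vartheta_y+\big(\cos(2\pi/m)-\bar\gamma\big)\psi(y).\tag{11}$$
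The last term is $O(1/m)$, does not depend on $u$, and averages to zero over $y$. Direct substitution gives
$$a_\Delta/a_0=1+\Delta h+O(\kappa\Delta).\tag{12}$$
In particular $a_0/2\le a_\Delta\le2a_0$.

The *latent chain* has states $(y,u,j)$ with $0\le j<K$. We call $z=y+u$ its *site*. With $A=\sum_{y,u}a_\Delta(y,u)$, it moves as follows.

- It starts at $(y,u,0)$ with probability $a_\Delta(y,u)/A$.
- The counter $j$ increases by one at each step. These $K$ steps form a *block*.
- From $(y,u,K-1)$, it moves to $(z,u',0)$ with probability $(1-a_\Delta(z,u'))/2$ for each $u'=\pm1$. Otherwise it terminates.

Under both hypotheses, the sign at $(y,u,j)$ has mean $Bu\cos\vartheta_y/(2K)$.

*The correction.* We claim that the expected number of visits to $(y,u,j)$ is $1/A$, and the expected discounted number is $\gamma^jf_\Delta(y+u)/A$. The chain terminates almost surely, so it suffices to check the flow equations. These are immediate for $j>0$. The state $(y,u,0)$ has two predecessors, and with $a=a_\Delta(y,u)$ its equations are
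$$a+2\cdot\frac{1-a}2=1,\qquad a+2\cdot\frac{1-a}2\,\bar\gamma f_\Delta(y)=f_\Delta(y+u).$$
The second holds by the definition of $a_\Delta$. Thus the correction is
$$c_\Delta=\gamma^jf_\Delta(z),$$
which depends only on $(z,j)$. Moreover,
$$\mathbb E\sum_tc_\Delta(S_t)^2\le2\kappa H\le1,\qquad\mathbb ET=2mK/A\le2K/a_0\le4H/\kappa .$$

*The gradient.* A block $(y,u)$ has expected discounted sum of signs $B\beta u\cos\vartheta_y$, where
$$\beta=\frac1{2K}\sum_{j<K}\gamma^j\in[1/4,1/2].$$
From site $z$, the next block therefore has expected contribution
$$\tfrac12B\beta\cos\vartheta_z\,\big(a_\Delta(z,-1)-a_\Delta(z,1)\big)=O(Ba_0\Delta).$$
All blocks after the current one contribute $O(Ba_0\Delta/(1-\bar\gamma))=O(B\kappa\Delta)$. Hence $|V|\le B/2+O(B\kappa\Delta)\le B$.

The initial law $\rho_0$ is uniform on the pairs $(y,u)$. Since $h$ has mean zero under it, (12) gives
$$\rho_\Delta/\rho_0=1+\Delta h+O(\kappa\Delta).\tag{13}$$
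By (11), the average of $h(y,u)\,u\cos\vartheta_y$ is $1/2$. So $G=B\beta\Delta/2+O(B\kappa\Delta)$. This is zero under the first hypothesis, and at least $B\Delta/10=3\epsilon$ under the second.

### C.4 Information in an Episode

Suppose first that the observer sees only $(z,j)$, the action and the sign at each step. The actions are independent of everything else and carry no information. We bound the divergence from hypothesis $\Delta$ to hypothesis $0$ by the chain rule. Given the first site, the rest of the episode is independent of the first block.

*The first block.* Let $W$ consist of its site $z$ and its $K$ signs. By (11), $h=u\cos\vartheta_z+O(1/m)$. Since $\kappa\le1/m$, equation (13) shows that the likelihood ratio of $W$ is
$$1+\Delta\cos\vartheta_z\,\mathbb E_0[u\mid W]+O(\Delta/m).\tag{14}$$
Under hypothesis $0$, $u$ is uniform given $z$. Let $p_\pm$ be the laws of the $K$ signs given $z$ and $u=\pm1$. Each sign has mean at most $B/(2K)$ in absolute value, so
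$$\begin{aligned}\mathbb E_0\big[\mathbb E_0[u\mid W]^2\,\big|\,z\big]&=\frac12\sum\frac{(p_+-p_-)^2}{p_++p_-}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2\\&\le\mathrm{KL}(p_+\|p_-)\le\frac{4B^2}{3K}.\end{aligned}$$
The first block thus contributes $O(\Delta^2(B^2/K+1/m^2))$. If its signs are withheld, the middle term of (14) vanishes, and it contributes $O(\Delta^2/m^2)$.

*The later blocks.* Consecutive sites determine $(y,u)$, so the later signs have the same conditional law under both hypotheses. At the end of each block there are three outcomes.

The two probabilities of moving are at least $1/4$, and they change by $O(a_0\Delta)$ between the hypotheses. The termination probability is $\frac12\sum_ua_\Delta(z,u)$. It equals $a_0(1+O(\Delta/m))$, because the leading term of (11) cancels in the sum over $u$.

Each block therefore contributes $O(a_0^2\Delta^2+a_0\Delta^2/m^2)$. The expected number of blocks is at most $2/a_0$, so together they contribute $O(\Delta^2/m^2)$.

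The divergence per episode is thus
$$O\big(\Delta^2(B^2/K+1/m^2)\big),\tag{15}$$
and it is $O(\Delta^2/m^2)$ without the signs of the first block. Whenever $n$ times the divergence is at most $1/8$, Pinsker's inequality bounds the total variation by $1/4$.

### C.5 Hiding the Direction

We now build fully observed tasks that reveal almost nothing more. The states are $(z,j,i)$ with $i\in\{1,\dots,2N\}$. Choose a map $U$ from labels to $\{\pm1\}$ that takes each value $N$ times. The state $(z,j,i)$ behaves as the latent state $(z-U(i),U(i),j)$. At every step, the label is drawn afresh and uniformly from the $N$ labels with the required direction.

For each $U$ this is a finite Markov decision process with the values of $V$, $G$ and $c_\Delta$ found above. The class $\mathcal C$ consisting of the two functions $c_\Delta$ does not depend on $U$.

Draw $U$ uniformly, and condition on a latent buffer with $M$ steps. The labels are distinct with probability at least $1-M^2/N$. Given that they are distinct, symmetry makes them uniform over distinct tuples. Both statements also hold for independent uniform labels.

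The data are therefore within total variation $\mathbb E\min\{1,M^2/N\}$ of the observations in C.4 with uninformative labels attached. For large $N$, this is at most $1/24$ under each hypothesis. Whenever the bound $1/4$ of C.4 applies, the two families are thus within total variation $1/3$.

### C.6 Choice of Parameters

For part (a), take $K=\lfloor B\sqrt H\rfloor$ and $m=\lfloor\sqrt{H/K}\rfloor\ge4$. Both $B^2/K$ and $1/m^2$ are $O(B/\sqrt H)$. With $\Delta=30\epsilon/B$, the divergence (15) is $O(\epsilon^2/(B\sqrt H))$. So C.1 applies whenever $n$ is at most a small constant times $B\sqrt H/\epsilon^2$.

For part (b), take $K=1$ and $m=\lfloor\sqrt H\rfloor$, and withhold the first reward of each episode. The divergence per episode is then $O(\epsilon^2/(B^2H))$.

Both members of $\mathcal C$ are at most $2\kappa$. Deleting the first step of each episode from the sum $\langle\hat c\,g\rangle$ therefore changes it by at most $2\kappa<\epsilon/2$. The shortened sum is a function of the remaining data, because $\hat c$ does not read rewards.

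If $n$ is at most a small constant times $B^2H/\epsilon^2$, then C.1 shows that the shortened sum has error at least $3\epsilon/2$ with probability at least $1/3$ on some task. On that event the plug-in estimator has error greater than $\epsilon$. This completes the proof of Theorem 6.1. ∎
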